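# Quantum Master Equation and Minimal Linear Filter for Systems Driven by Fields in a State of Finite Temporal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the input states for which the master equation and linear quantum filter of a general open system close on finitely many equations. The system has bounded parameters and is coupled to one boson channel, monitored by perfect homodyne detection or photon counting. The input is a density operator on Fock space, and $m(t)$ is its operator Schmidt rank between the times before and after $t$. If $m(t)$ is finite for all $t$, we obtain master and filter equations of which exactly $m(t)$ are active at time $t$, with no further assumption on the state. Their coefficients may be singular where $m$ changes, and a convergent series selects the correct solution. We then consider descriptions valid for all piecewise constant parameters of a $d$-level system. The least number of variables in a linear filter is $d^2m(t)$. For $t>0$ and $d>m(t)$, the least number for the master equation is $(d^2-1)m(t)$, even among continuous nonlinear encodings. The examples include a two-photon state that requires at most six equations but cannot be emitted by any source with finite-dimensional memory.

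## I. Introduction

Non-classical light pulses carry information between the components of a quantum network. Realistic pulses are often mixed, and their photons may be correlated in time. A system that has met the first part of such a pulse is correlated with the part still to come. An observer who estimates the system from the scattered light must keep track of these correlations. We ask how many equations this takes.

For vacuum input, Belavkin's quantum filter is a single stochastic equation; see [1]. Gough, James and Nurdin [2] showed that a pure single photon input leads to four coupled equations. The corresponding master equation goes back to [3]. Filters have since been found for superpositions of coherent states [4], for $N$-photon Fock states, with $(N+1)^2$ equations [5], and for $N$ photons in different wavepackets, with $4^N$ equations [6]. (We count an equation and its adjoint separately.) The closest earlier result is [7], which gives $D^2$ equations for the continuous matrix product states emitted by a $D$-level source. Each of these works starts from an explicit form of the state or its source. To our knowledge, the states that admit a finite filter have not been characterized, and these counts have not been proved minimal.

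We show that both questions are decided by the temporal rank $m(t)$ of the input state. Theorem 1 gives a filter with $m(t)$ equations for every density operator whose temporal rank is finite at all times. No smoothness, photon number moment, purity or source model is assumed. Theorem 2 shows that a linear filter or continuous master equation valid for all systems cannot use fewer equations. In this sense the counts in [2], [5], [6] are optimal for wavepackets that are linearly independent on both sides of $t$. We also show that Theorem 1 covers states that no finite-dimensional source can emit.

The principle that a past–future rank measures memory comes from Hankel realization theory [8] and, for spin chains, from finitely correlated states [9]. It has recently been applied to discrete-time process tensors [10], and to filters for a monitored oscillator with polynomial Hamiltonian [11]. In the continuum, matrix product states and operators are introduced as an ansatz [12], [13]. Our main step goes in the other direction, and derives a differential matrix product structure from finite rank alone.

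Section II states the problem. Section III gives a master equation for an arbitrary input, which is not yet closed. Section IV constructs the signal model that closes it, and Section V derives the filter. Section VI treats minimality, with one proof deferred to the Appendix, and Section VII contains the examples.

*Notation:* Inner products are linear in the second argument, and $^*$ is the adjoint. The trace norm is $\|\cdot\|_1$, and $\bar R$ is the entrywise conjugate of a matrix $R$.

## II. Problem Formulation

We realize the Fock space as $\mathfrak F=L^2(\Gamma)$. Here $\Gamma$ is the set of finite subsets of $(0,\infty)$, with Lebesgue measure on each simplex and unit mass at $\emptyset$. The exponential vectors are $e(f)(\tau)=\prod_{s\in\tau}f(s)$, and $\phi=e(0)$ is the vacuum.

In the factorization $\mathfrak F=\mathfrak F_{t]}\otimes\mathfrak F_{(t}$ we identify $\mathfrak F_{t]}$ with $\mathfrak F_{t]}\otimes\phi$. The projection $E_t$ onto this subspace is strongly continuous in $t$. We write $\mathfrak T$ for the trace class on $\mathfrak F$, and $\mathrm{tr}_{t]}$, $\mathrm{tr}_{(t}$ for the partial traces over the past and the future.

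The system has a separable Hilbert space and an initial unit vector $\eta$. Its parameters $(S,L,H)$ are bounded, with $S$ unitary and $H$ self-adjoint, and they may be step functions of time. Put $K=-\frac12L^*L-iH$. The unitary evolution solves the Hudson–Parthasarathy equation [14]

$$dU=\{(S-I)\,d\Lambda+L\,dB^*-L^*S\,dB+K\,dt\}U,\qquad U(0)=I. \tag{1}$$

For a bounded system operator $X$, the flow $j_t(X)=U(t)^*XU(t)$ obeys

$$dj_t(X)=j_t(\mathcal GX)\,dt+j_t([L^*,X]S)\,dB+j_t(S^*[X,L])\,dB^*+j_t(S^*XS-X)\,d\Lambda, \tag{2}$$

where $\mathcal GX=K^*X+XK+L^*XL$.

The measured process is $Y(t)=U(t)^*Z(t)U(t)$, with $Z=B+B^*$ for homodyne detection and $Z=\Lambda$ for counting. The field starts in a density operator $\varrho\in\mathfrak T$. We seek the conditional expectation

$$\pi_t(X)=\mathbb E[\,j_t(X)\mid Y(s),\ s\le t\,]$$

in the state $|\eta\rangle\langle\eta|\otimes\varrho$.

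Define the *memory space* and the *temporal rank* of $\varrho$ by

$$\mathcal M_t=\{\mathrm{tr}_{(t}[A\varrho]:A\text{ bounded on }\mathfrak F_{(t}\},\qquad m(t)=\dim\mathcal M_t. \tag{3}$$

The space $\mathcal M_t$ is closed under adjoints, and $\mathcal M_0=\mathbb C|\phi\rangle\langle\phi|$. If $m(t)<\infty$ and $(\omega_j)$ is a basis of $\mathcal M_t$, then

$$\varrho=\sum_j\omega_j\otimes\theta_j \tag{4}$$

with trace class $\theta_j$. To see this, choose bounded $A_j$ with $\mathrm{tr}[A_j\omega_k]=\delta_{jk}$, put $\theta_j=\mathrm{tr}_{t]}[A_j\varrho]$, and test (4) on product operators. Thus $m(t)$ is the least number of terms in such a sum, that is, the operator Schmidt rank of $\varrho$ at the cut $t$.

## III. Master Equation

A general vector need not lie in the domain of the annihilation operators. We use instead the adapted gradient [15], defined by $(D_t\psi)(\tau)=\psi(\tau\cup\{t\})$ if $\tau\subset(0,t)$, and $(D_t\psi)(\tau)=0$ otherwise. Separating the largest point of $\tau$ gives

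$$\|E_T\psi\|^2=\|E_0\psi\|^2+\int_0^T\|D_t\psi\|^2dt. \tag{5}$$

Also $D_te(f)=f(t)E_te(f)$. For $\omega=|\psi\rangle\langle\chi|$ set

$$\begin{aligned}
\mathsf E_t\omega&=|E_t\psi\rangle\langle E_t\chi|, &\qquad \mathsf D_t\omega&=|D_t\psi\rangle\langle E_t\chi|,\\
\bar{\mathsf D}_t\omega&=|E_t\psi\rangle\langle D_t\chi|, & \mathsf N_t\omega&=|D_t\psi\rangle\langle D_t\chi|.
\end{aligned} \tag{6}$$

By (5), these are bounded sesquilinear maps into $L^1([0,T];\mathfrak T)$. Since $\mathfrak T$ is the projective tensor product of $\mathfrak F$ and its conjugate, they extend to bounded linear maps on $\mathfrak T$. On $[0,T]$ they depend only on $\mathsf E_T\omega$.

Let $\mu_t[\omega](X)=\mathrm{tr}[(|\eta\rangle\langle\eta|\otimes\omega)j_t(X)]$. For $\omega=|e(f)\rangle\langle e(g)|$, with $f,g$ step functions,

$$\mu_t[\mathsf E_t\omega]=\exp\Big(-\int_t^\infty g^*f\,ds\Big)\,\mu_t[\omega].$$

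Differentiating with the help of (2), we find

$$\begin{aligned}
\frac d{dt}\mu_t[\mathsf E_t\omega](X)={}&\mu_t[\mathsf E_t\omega](\mathcal GX)+\mu_t[\mathsf D_t\omega]([L^*,X]S)\\
&+\mu_t[\bar{\mathsf D}_t\omega](S^*[X,L])+\mu_t[\mathsf N_t\omega](S^*XS).
\end{aligned} \tag{7}$$

These $\omega$ are total in $\mathfrak T$, and the integrated form of (7) is continuous in $\omega$. Hence (7) holds for every $\omega\in\mathfrak T$. It introduces three new field operators, so we need a finite family on which the maps (6) close.

## IV. Finite Rank Signal Model

In this section and the next, assume that $m(t)<\infty$ for every $t$. Composing two partial traces shows that

$$\mathrm{tr}_{(s}[A\omega]\in\mathcal M_s\qquad\text{for }s\le t,\ \omega\in\mathcal M_t,\ A\text{ bounded on }\mathfrak F_{(s}. \tag{8}$$

The choice $A=|\phi\rangle\langle\phi|$ gives $\mathsf E_s\mathcal M_t\subset\mathcal M_s$.

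*A moving basis.* We use Crawley-Boevey's decomposition theorem [16]. It concerns finite-dimensional vector spaces indexed by a real interval, with linear transition maps that respect composition. It states that such a family is a direct sum of families that are one-dimensional on a subinterval, with identity transitions there, and zero elsewhere.

Apply this, with time reversed, to the Hermitian parts of the $\mathcal M_t$ and the maps $\mathsf E_s$. We obtain intervals $J_j\subset[0,\infty)$ and Hermitian operators $\omega_j(t)$, $t\in J_j$. Call $j$ *active* at $t$ if $t\in J_j$. The active $\omega_j(t)$ form a basis of $\mathcal M_t$, and

$$\mathsf E_s\,\omega_j(t)=\omega_j(s)\qquad(s\le t,\ t\in J_j), \tag{9}$$

with the convention that $\omega_j(s)=0$ to the left of $J_j$. In particular, each $\omega_j$ is continuous in trace norm.

Each $J_j$ is open in $[0,\infty)$. Openness to the left follows from continuity. For openness to the right, let $P_u$ be the projection onto the vacuum in $(t,u]$. Then $\mathrm{tr}_{(t}[P_uAP_u\varrho]$ belongs to $\mathsf E_t\mathcal M_u$, and it tends to $\mathrm{tr}_{(t}[A\varrho]$ as $u\downarrow t$. Applying this to a basis gives $\mathsf E_t\mathcal M_u=\mathcal M_t$ for $u$ close to $t$. So every index active at $t$ is still active at $u$.

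Each $J_j$ therefore contains a rational, and there are at most countably many indices. Exactly one is active at time $0$. We call it $j=0$ and normalize $\omega_0(0)=|\phi\rangle\langle\phi|$.

*Closure under $\mathsf D_t$.* Let $\omega=\omega_j(T)$ with $T\in J_j$, and let $t<T$. If $\zeta$ is the one-photon vector with wavefunction $1_{(t,t+h]}$, then

$$\frac1h\int_t^{t+h}\mathsf E_t(\mathsf D_u\omega)\,du=\frac1h\,\mathrm{tr}_{(t}\big[\,|\phi\rangle\langle\zeta|\,\omega\big],$$

as one checks on operators of rank one. The right side lies in $\mathcal M_t$ by (8). At Lebesgue points of $u\mapsto\mathsf D_u\omega$, the left side tends to $\mathsf D_t\omega$ as $h\downarrow0$. Since $\mathcal M_t$ is finite dimensional, $\mathsf D_t\omega\in\mathcal M_t$ for almost every $t$.

By (9), the maps (6) applied to $\omega_j(T)$ do not depend on $T>t$, so we drop $T$. For almost every $t$ there is thus an $m(t)\times m(t)$ matrix $R(t)$ such that

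$$\mathsf D_t\omega_j=\sum_kR_{jk}(t)\,\omega_k(t),\qquad \bar{\mathsf D}_t\omega_j=\sum_k\bar R_{jk}(t)\,\omega_k(t). \tag{10}$$

The second identity is the adjoint of the first. We put $R_{jk}=0$ unless both indices are active, so that (10) also holds to the left of $J_j$. The entries are measurable, since they are obtained by inverting the Gram matrix of the active $\omega_k(t)$.

*Closure under $\mathsf N_t$.* The bounded operator $\Delta_h\chi=h^{-1}\int_{t-h}^tD_u\chi\,du$ satisfies $\Delta_hE_t=\Delta_h$. Write $\omega=\sum_n|\psi_n\rangle\langle\chi_n|$ with $(\psi_n),(\chi_n)\in\ell^2(\mathfrak F)$. Lebesgue differentiation of $u\mapsto(D_u\chi_n)_n\in\ell^2(\mathfrak F)$ shows that, for almost every $t$,

$$(\mathsf D_t\omega)\Delta_h^*\to\mathsf N_t\omega,\qquad(\mathsf E_t\omega)\Delta_h^*\to\bar{\mathsf D}_t\omega$$

in trace norm as $h\downarrow 0$. Multiply the first identity in (10) on the right by $\Delta_h^*$, pass to the limit, and use the second identity. This gives

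$$\mathsf N_t\omega_j=\sum_k(R\bar R)_{jk}(t)\,\omega_k(t). \tag{11}$$

The left side is Hermitian, so $R\bar R$ is real. Equivalently, $R\bar R=\bar RR$.

*Regularity.* Suppose that $m$ is constant on a compact interval. Because the $J_j$ are open, the active set is constant there. By continuity, $\|\sum_kc_k\omega_k(t)\|_1\ge\delta|c|$ on the interval for some $\delta>0$. By (5), $\|\mathsf D_t\omega_j\|_1$ is square integrable there, and hence so is $R$.

The signal model consists of the intervals $J_j$, the matrix $R$, and the real row vector $w(t)$ defined by

$$\mathrm{tr}_{(t}\,\varrho=\sum_jw_j(t)\,\omega_j(t). \tag{12}$$

It depends on the field state alone. Let $\mu_t$ be the column with entries $\mu_t[\omega_j(t)]$. Substituting (10) and (11) into (7), we obtain the closed master equation

$$\dot\mu_t=\mathcal A\mu_t,\qquad\mathbb E[j_t(X)]=w(t)\mu_t(X),$$

where

$$\mathcal A\mu(X)=\mu(\mathcal GX)+R\mu([L^*,X]S)+\bar R\mu(S^*[X,L])+R\bar R\mu(S^*XS). \tag{13}$$

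## V. Finite Rank Filter

For either measurement, $\mathfrak F_{t]}$ can be identified with a space $L^2(\nu_t)$ of functions of the record, on which the $Z(s)$, $s\le t$, act by multiplication. For homodyne detection, $\nu_t$ is Wiener measure. For counting, it is the measure of Section II restricted to subsets of $(0,t]$, which is $e^t$ times the unit rate Poisson law. We write $Y$ also for the coordinate process.

For a trace class $\omega$ on $\mathfrak F_{t]}$, define $\sigma_t[\omega](X)\in L^1(\nu_t)$ by requiring

$$\int F\,\sigma_t[\omega](X)\,d\nu_t=\mathrm{tr}\big[(|\eta\rangle\langle\eta|\otimes\omega)\,U(t)^*(X\otimes F)U(t)\big] \tag{14}$$

for all bounded $F$. Its $L^1$ norm is at most $\|X\|\|\omega\|_1$. Since $Y(s)=U(t)^*Z(s)U(t)$ for $s\le t$, the physical law of the record has density $\sigma_t[\mathrm{tr}_{(t}\varrho](I)$. The definition of conditional expectation then gives

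$$\pi_t(X)=\frac{\sigma_t[\mathrm{tr}_{(t}\varrho](X)}{\sigma_t[\mathrm{tr}_{(t}\varrho](I)}. \tag{15}$$

*Vector equation.* For an adapted square integrable vector process $v$, let

$$\mathsf I_t(v)(\tau)=v_{\max\tau}(\tau\setminus\{\max\tau\})$$

for nonempty $\tau\subset(0,t]$, and let it be zero otherwise. This is the Itô integral of Fock space [15]. It is isometric, it satisfies $\langle e(g),\mathsf I_t(v)\rangle=\int_0^tg^*(u)\langle e(g),v_u\rangle\,du$, and on Wiener space it becomes $\int_0^tv\,dY$.

Given $\psi\in\mathfrak F$, put

$$x_t=U(t)(\eta\otimes E_t\psi),\qquad x'_t=U(t)(\eta\otimes D_t\psi),$$

and $a^x=Kx-L^*Sx'$, $v^x=Lx+Sx'$. Then

$$x_t=x_0+\int_0^ta^x_u\,du+\mathsf I_t(v^x). \tag{16}$$

Indeed, if $\psi=e(f)$ with $f$ a step function, then $x'=fx$, and (1) gives

$$\frac d{dt}\langle\eta'\otimes e(g),x_t\rangle=\big\langle\eta'\otimes e(g),\{K-L^*Sf+g^*(L+Sf)\}x_t\big\rangle .$$

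This is (16) tested on a total set. Both sides of (16) are bounded and linear in $\psi$ by (5), so it holds for all $\psi$.

For homodyne detection, (16) is an Itô equation. For counting, it says that along the record $x$ has velocity $a^x$ and jumps to $v^x$ at each count. In that case, integrands are always evaluated on the record strictly before $t$.

*Operator equation.* Construct $y,y'$ from $\chi$ in the same way. For $\omega=|\psi\rangle\langle\chi|$, the four quantities

$$\sigma_t[\mathsf E_t\omega](X),\quad\sigma_t[\mathsf D_t\omega](X),\quad\sigma_t[\bar{\mathsf D}_t\omega](X),\quad\sigma_t[\mathsf N_t\omega](X) \tag{17}$$

equal $\langle y,Xx\rangle$, $\langle y,Xx'\rangle$, $\langle y',Xx\rangle$ and $\langle y',Xx'\rangle$. These inner products are taken in the system space. The product rule gives

$$d\langle y,Xx\rangle=\big(\langle a^y,Xx\rangle+\langle y,Xa^x\rangle\big)dt+
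\begin{cases}\langle v^y,Xv^x\rangle\,dt+\big(\langle v^y,Xx\rangle+\langle y,Xv^x\rangle\big)dY,\\[2pt] \big(\langle v^y,Xv^x\rangle-\langle y,Xx\rangle\big)dY,\end{cases} \tag{18}$$

for homodyne detection and counting respectively. This is a linear relation among the quantities (17), and we now extend it to all $\omega\in\mathfrak T$.

Let $\mathbf E$ denote Wiener expectation. By (5), (16) and Doob's inequality,

$$\mathbf E\sup_{t\le T}\|x_t\|^2+\mathbf E\int_0^T\|x'_t\|^2dt\le C_T\|\psi\|^2 .$$

Write the right side of (18) as $\alpha\,dt+\beta\,dY$. The Cauchy–Schwarz inequality yields

$$\mathbf E\sup_{t\le T}\|x_t\|\|y_t\|+\mathbf E\int_0^T|\alpha|\,dt+\mathbf E\Big(\int_0^T|\beta|^2dt\Big)^{1/2}\le C_T'\|\psi\|\|\chi\|$$

for $\|X\|\le1$. By the Burkholder–Davis–Gundy inequality, (18) can therefore be summed over a singular value decomposition of $\omega$. Under the Poisson law, $\int_0^T|\beta|\,dY$ and $\int_0^T|\beta|\,dt$ have the same mean. By (5), this mean and that of $\int_0^T|\alpha|\,dt$ are at most $C'_T\|\psi\|\|\chi\|$, so the same summation is valid.

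Now take $\omega=\omega_j(T)$, and let $\sigma_t$ be the column with entries $\sigma^j_t=\sigma_t[\omega_j(t)]$. By (9)–(11), the quantities (17) are the $j$th entries of $\sigma$, $R\sigma$, $\bar R\sigma$ and $R\bar R\sigma$. Define

$$\begin{aligned}
\mathcal H\sigma(X)&=\sigma(XL+L^*X)+R\sigma(XS)+\bar R\sigma(S^*X),\\
\mathcal J\sigma(X)&=\sigma(L^*XL)+R\sigma(L^*XS)+\bar R\sigma(S^*XL)+R\bar R\sigma(S^*XS).
\end{aligned}$$

Expanding (18), we obtain

$$d\sigma_t=\begin{cases}\mathcal A\sigma_t\,dt+\mathcal H\sigma_t\,dY&\text{(homodyne)},\\[2pt](\mathcal A-\mathcal J)\sigma_t\,dt+(\mathcal J\sigma_{t-}-\sigma_{t-})\,dY&\text{(counting)}.\end{cases} \tag{19}$$

The $j$th equation holds on $[0,\sup J_j)$. The initial conditions are $\sigma^0_0(X)=\langle\eta,X\eta\rangle$ and, for $j\ne0$, $\sigma^j_t=0$ when $t\le\inf J_j$.

*Determination of the solution.* Represent each $\sigma^j_t$ by a Hilbert–Schmidt operator on the system space. On a compact interval where $m$ is constant, $R$ is square integrable. The solution of (19) with a given initial value is then unique, by Gronwall's inequality, applied pathwise in the counting case.

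Near times where $m$ changes, $R$ may be singular. To specify the solution in every case, let $\Pi_p$ be the projection onto the $p$-photon sector, and put $\sigma^j_{pq,t}=\sigma_t[\Pi_p\omega_j(t)\Pi_q]$. Apply the extended relation (18) to $\Pi_p\omega_j(T)\Pi_q$ and use $D_t\Pi_p=\Pi_{p-1}D_t$. This shows that $\sigma_{pq}$ satisfies (19) with the replacements

$$R\sigma\to R\sigma_{p-1,q},\qquad\bar R\sigma\to\bar R\sigma_{p,q-1},\qquad R\bar R\sigma\to R\bar R\sigma_{p-1,q-1}. \tag{20}$$

Terms with a negative index are zero. The initial value is $\langle\eta,X\eta\rangle$ for $j=p=q=0$, and zero otherwise.

For each $j,p,q$, this is the vacuum filter equation with a forcing term of lower order in $p+q$. The vacuum equation has bounded coefficients, so the $\sigma_{pq}$ are uniquely determined by induction. With $\Pi=\Pi_0+\dots+\Pi_n$, the bound following (14) gives

$$\Big\|\sigma^j_t(X)-\sum_{p,q\le n}\sigma^j_{pq,t}(X)\Big\|_{L^1(\nu_t)}\le\|X\|\,\|\omega_j(t)-\Pi\,\omega_j(t)\Pi\|_1\longrightarrow0 \tag{21}$$

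as $n\to\infty$. Together with (12) and (15), this proves our first result.

**Theorem 1.** *Let $\varrho$ be a density operator on $\mathfrak F$ with $m(t)<\infty$ for all $t$, and let $(J_j,R,w)$ be its signal model. For every system with bounded step parameters, and for perfect homodyne detection or counting,*

$$\pi_t(X)=\frac{w(t)\sigma_t(X)}{w(t)\sigma_t(I)} .$$

*The column $\sigma_t$ has $m(t)$ active entries and satisfies (19). It is determined by the signal model, the system and the record, through the series (20), (21). On each compact interval where $m$ is constant, $R$ is square integrable, and $\sigma$ is the only solution of (19) with its value at the left endpoint.*

*Innovations form.* Let $m$ be constant on $[t_0,t_1]$. For $t\ge t_0$ and $\omega\in\mathfrak T$,

$$\mathrm{tr}_{(t_0}\mathsf E_t\omega=\mathsf E_{t_0}\omega+\int_{t_0}^t\mathrm{tr}_{(t_0}\mathsf N_u\omega\,du .$$

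This is immediate for $\omega=|e(f)\rangle\langle e(g)|$ and extends by continuity. Let $\dot\Phi=R\bar R\Phi$ with $\Phi(t_0)=I$. By (11), $\mathrm{tr}_{(t_0}\omega_j(t)=\sum_k\Phi_{jk}(t)\omega_k(t_0)$, and so (12) gives $w(t)\Phi(t)=w(t_0)$.

Choose a real invertible matrix $G_0$ with first row $w(t_0)$, and put $G=G_0\Phi^{-1}$. Then $G(t)$ has first row $w(t)$, and $\dot G=-GR\bar R$. Replace $R$ by $GRG^{-1}$ in $\mathcal A$, $\mathcal H$ and $\mathcal J$. The column $G\sigma$ satisfies (19) with $\mathcal A$ replaced by $\mathcal A'=\mathcal A-R\bar R$. This amounts to writing $S^*XS-X$ for $S^*XS$ in (13), so $\mathcal A'$ vanishes at $X=I$.

Let $\boldsymbol\pi=G\sigma/w\sigma(I)$, whose first entry is $\pi_t$. The denominator is the density of the record, and it stays positive almost surely under the physical law. The quotient rule gives, on $[t_0,t_1]$,

$$d\boldsymbol\pi=\mathcal A'\boldsymbol\pi\,dt+\begin{cases}(\mathcal H\boldsymbol\pi-k\boldsymbol\pi)(dY-k\,dt)&\text{(homodyne)},\\[2pt](\lambda^{-1}\mathcal J\boldsymbol\pi-\boldsymbol\pi)\,dY-(\mathcal J\boldsymbol\pi-\lambda\boldsymbol\pi)\,dt&\text{(counting)}.\end{cases} \tag{22}$$

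Here $k$ and $\lambda$ are the first entries of $\mathcal H\boldsymbol\pi(I)$ and $\mathcal J\boldsymbol\pi(I)$. By Girsanov's theorem, under the physical law $dY-k\,dt$ is a Wiener increment in the first case, and $\lambda$ is the counting intensity in the second.

## VI. Number of Equations

Now let $\varrho$ be arbitrary. Fix $t>0$ and the system space $\mathbb C^d$. A *protocol* consists of an initial vector and step parameters on $[0,t]$. A *continuation* consists of step parameters on some interval $(t,T]$. We measure memory in two ways.

A *linear filter with $n$ variables at time $t$* assigns a vector $z\in L^1(\nu_t;\mathbb C^n)$ to each protocol. To each continuation and each $X$ it assigns an integrable row vector $\ell$, depending only on the increments of the record after $t$. These must satisfy

$$\sigma_T[\mathrm{tr}_{(T}\varrho](X)=\ell z .$$

A *master equation with $n$ variables at time $t$* is a map $\Theta$ from protocols to $\mathbb R^n$ that is continuous when the switching times are held fixed. Two protocols with the same value of $\Theta$ must give the same unconditional system state after every continuation. No linearity is required.

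Call a family of bounded operators *separating* if it annihilates no nonzero trace class operator. If $A$ and $A'$ range over separating families on $\mathfrak F_{t]}$ and $\mathfrak F_{(t}$, then

$$\operatorname{rank}\big(\mathrm{tr}[\varrho\,(A\otimes A')]\big)_{A,A'}=m(t). \tag{23}$$

Indeed, the rank is the dimension of the span $\mathcal M'\subset\mathcal M_t$ of the operators $\mathrm{tr}_{(t}[A'\varrho]$. A bounded operator $C$ that annihilates $\mathcal M'$ has $\mathrm{tr}_{t]}[C\varrho]=0$, so it annihilates $\mathcal M_t$. Hence $\mathcal M'=\mathcal M_t$ whenever $\mathcal M'$ is finite dimensional.

We use two separating families. The Weyl operators $V(f)=\exp(B^*(f)-B(f))$, with $f$ a compactly supported step function, are separating because they act irreducibly. The coherent state projections with step amplitudes on a bounded interval, tensored with the identity afterwards, are also separating. This is because diagonal coherent state matrix elements determine an operator.

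Consider a linear filter for homodyne detection. Take $L=H=0$ and $S=e^{i\vartheta(u)}I$, and let $h$ be a real step function on $[0,T]$. By (14),

$$\int e^{i\int_0^Th\,dY}\,\ell z\;d\nu_T=\langle\eta,X\eta\rangle\;\mathrm{tr}[\varrho\,V(ihe^{-i\vartheta})].$$

Regard this as a matrix whose rows are labelled by $\eta$ and the data before $t$, and whose columns are labelled by $X$ and the data after $t$. By independence of increments, the left side has rank at most $n$. Every complex step function has the form $ihe^{-i\vartheta}$, so by (23) the right side has rank $d^2m(t)$.

For counting, take $(S,L,H)=(I,f(u)I,0)$ and evaluate $\ell z$ on the empty record, which is an atom of $\nu_T$. The result is $\langle\eta,X\eta\rangle$ times the expectation of the coherent state projection of amplitude $-f$ on $[0,T]$. Again $n\ge d^2m(t)$.

Conversely, suppose $m(t)<\infty$, and use (4) with a Hermitian basis. Write $U(T)=U(T,t)U(t)$, and let $F_1$, $F_2$ be bounded functions of the record before and after $t$. Then

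$$\int F_1F_2\,\sigma_T[\mathrm{tr}_{(T}\varrho](X)\,d\nu_T=\sum_j\int F_1\,\sigma_t[\omega_j]\big(X_j(F_2)\big)\,d\nu_t,$$

where $X_j(F_2)=\mathrm{tr}_{(t}[\theta_jU(T,t)^*(X\otimes F_2)U(T,t)]$. Each $X_j$ is a normal map of $F_2$, so it has an integrable matrix density. Hence the $d^2m(t)$ matrix entries of the $\sigma_t[\omega_j]$ form a linear filter.

Similarly, the unconditional state of the system and the future field is $\sum_j\rho^j\otimes\theta_j$, where $\mathrm{tr}[\rho^jX]=\mu_t[\omega_j](X)$. This state determines the result of every continuation. The matrices $\rho^j$ are Hermitian, and $\mathrm{tr}\,\rho^j=\mathrm{tr}\,\omega_j$ does not depend on the protocol. They are continuous in the protocol: the matrix elements of $U(t)$ between exponential vectors solve linear ordinary differential equations, and weak continuity of unitaries implies strong continuity. So the traceless parts of the $\rho^j$ form a master equation with $(d^2-1)m(t)$ variables.

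The Appendix supplies the remaining lower bound in the following statement.

**Theorem 2.** *Let $\varrho$ be any density operator on $\mathfrak F$, let $t>0$, and let the system have $d$ levels.*

*(a) For either measurement, the least number of variables in a linear filter at time $t$ is $d^2m(t)$. If $m(t)=\infty$, no finite linear filter exists.*

*(b) Every master equation, in the sense defined above, has at least $(d^2-1)\min\{m(t),d-1\}$ variables at time $t$. If $d>m(t)$, the least number is exactly $(d^2-1)m(t)$.*

A hierarchy of $n$ equations for Hermitian $d\times d$ matrices has $nd^2$ real variables. If it is a master equation for every $d$, letting $d\to\infty$ in (b) gives $n\ge m(t)$. The same bound applies to any filter hierarchy whose average over records is such a master equation.

## VII. Examples

*One photon, pure or mixed.* Let $\varrho$ be a one-photon state with kernel $\kappa(s,s')$. Suppose that the photon has positive probability of arriving on each side of $t$. Let $q$ be the rank of the block of $\kappa$ with $s<t<s'$. Then $\mathcal M_t$ is spanned by $|\phi\rangle\langle\phi|$, by $\mathsf E_t\varrho$, and by $|f\rangle\langle\phi|$ and $|\phi\rangle\langle f|$ with $f$ in the range of that block. Hence

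$$m(t)=2+2q .$$

A pure photon $\xi$ has $q=1$. With $\xi_t=E_t\xi$, take the complex basis

$$\omega_{11}=\mathrm{tr}_{(t}\varrho,\qquad\omega_{10}=|\phi\rangle\langle\xi_t|,\qquad\omega_{01}=|\xi_t\rangle\langle\phi|,\qquad\omega_{00}=|\phi\rangle\langle\phi| .$$

After $R$ and $\bar R$ are transformed to this basis, their only nonzero actions are

$$(R\boldsymbol\pi)^{11}=\xi\pi^{10},\quad(R\boldsymbol\pi)^{01}=\xi\pi^{00},\quad(\bar R\boldsymbol\pi)^{11}=\xi^*\pi^{01},\quad(\bar R\boldsymbol\pi)^{10}=\xi^*\pi^{00}.$$

Then (22) is the filter of [2], with $k=\pi^{11}(L+L^*)+\xi\pi^{10}(S)+\xi^*\pi^{01}(S^*)$. (The labels $10$ and $01$ are interchanged in the gain printed there.)

Now let $\kappa(s,s')=\xi(s)\xi^*(s')c(s-s')$, which describes a dephased photon. For $c(u)=e^{-\gamma|u|}$ the block has rank one, and four equations suffice. For $c(u)=e^{-\gamma u^2}$ with $\gamma>0$, the factor $e^{2\gamma ss'}$ gives the block infinite rank. By Theorem 2, no finite hierarchy of master equations or linear filter equations then serves all systems.

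*Several photons.* Let the field vector be proportional to $\prod_kB^*(\xi_k)^{n_k}\phi$. Assume that the $\xi_k$ are linearly independent both on $[0,t]$ and on $(t,\infty)$. Split each creation operator at $t$ and expand. This gives $\prod_k(n_k+1)$ product terms whose factors are linearly independent on each side, so

$$m(t)=\prod_k(n_k+1)^2 .$$

At such times, the counts $(N+1)^2$ in [5] and $4^N$ in [6] are minimal in the sense of Theorem 2.

*A finite filter without a finite source.* For $a,b\in[0,1]$, let $\alpha_a$ and $\beta_b$ be the one-photon vectors with wavefunctions $1_{[0,a]}$ and $1_{[2-b,2]}$. Put

$$x(a)=(1,a,e^a),\qquad y(b)=\big((b-1)e^b,\,-e^b,\,1\big).$$

By convexity, $x(a)\cdot y(b)=e^a-e^b(1+a-b)\ge0$. With a normalizing constant $c>0$, the formula

$$\varrho=c\int_0^1\!\!\int_0^1x(a)\cdot y(b)\;|\alpha_a\rangle\langle\alpha_a|\otimes|\beta_b\rangle\langle\beta_b|\;da\,db \tag{24}$$

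therefore defines a state on $\mathfrak F_{1]}\otimes\mathfrak F_{(1}$. It describes two photons with correlated durations.

We have $\varrho=c\sum_{i=1}^3P_i\otimes Q_i$, where $P_i$ has kernel $\int_{\max(s,s')}^1x_i(a)\,da$. For $s<t<s'$ this kernel does not depend on $s$. So for $t\le1$, the space $\mathcal M_t$ lies in the span of

$$|\phi\rangle\langle\phi|,\qquad|\alpha_t\rangle\langle\phi|,\qquad|\phi\rangle\langle\alpha_t|,\qquad\mathsf E_tP_1,\qquad\mathsf E_tP_2,\qquad\mathsf E_tP_3 .$$

Exchanging past and future gives the same bound for $1\le t\le2$, and $m(t)=1$ afterwards. Thus $m(t)\le6$ for all $t$, and Theorem 1 applies.

Suppose that a $D$-level source emitted this state. Whatever its time dependence, loss channels or postselection, we would have

$$\varrho=(\mathrm{id}\otimes\mathcal N)(\varrho_1).$$

Here $\varrho_1$ is a state on $\mathfrak F_{1]}\otimes\mathbb C^D$, and $\mathcal N$ is a completely positive map from $D\times D$ matrices to the trace class on $\mathfrak F_{(1}$. We show that this is impossible. The argument adapts the use of a non-semialgebraic cone by Fanizza, Lumbreras and Winter [17], and the link between positive factorizations and lifts of cones [18]. A related gap for spin chains appears in [19].

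Let $h,k$ be real smooth functions with compact support in $(0,1)$. The one-photon vector $h'$ satisfies $\langle h',\alpha_a\rangle=h(a)$. Likewise, the vector $k'(2-\cdot)$ has inner product $k(b)$ with $\beta_b$. Test (24) on the product of the two corresponding positive rank one operators. This gives

$$x_h\cdot y_k=\mathrm{tr}[M_hN_k],\qquad x_h=\int h^2x\,da,\quad y_k=\int k^2y\,db,$$

with positive semidefinite $D\times D$ matrices $M_h$ and $N_k$. Define

$$\mathcal C=\{v\in\mathbb R^3:\text{ there is }M\ge0\text{ with }v\cdot y_k=\mathrm{tr}[MN_k]\text{ for all }k\}.$$

The linear constraints on $(v,M)$ reduce to finitely many. By the Tarski–Seidenberg theorem, $\mathcal C$ and its closure are semialgebraic.

Let $h^2$ and $k^2$ approach point masses. We find that $x(a)\in\overline{\mathcal C}$ for every $a\in[0,1]$, and that $v\cdot y(b)\ge0$ for every $v\in\overline{\mathcal C}$ and $b\in[0,1]$. Taking $b=a$ gives

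$$\min\{z:(1,a,z)\in\overline{\mathcal C}\}=e^a,\qquad0\le a\le1 .$$

The left side is a semialgebraic function of $a$, whereas $e^a$ satisfies no nontrivial polynomial relation with $a$. This contradiction shows that no finite $D$ is possible. In particular, (24) lies outside the class treated in [7].

## VIII. Discussion and Conclusion

For a single channel in a state given by a density operator, finiteness of the temporal rank at all times is sufficient for closed master and filter equations. It is also necessary for linear filters and continuous master equations that serve all systems, and the rank gives the exact number of equations. The signal model is read from the input state, so it exists even when no finite ancilla can emit that state.

The results have three limits. First, Theorem 2 concerns descriptions valid for all step parameters, and a particular system may need fewer variables. Second, part (a) concerns filters that are linear in the unnormalized state. With a pure input and perfect detection, a stochastic Schrödinger equation can be smaller. Third, we do not claim that (19) has a unique solution across every time where the rank changes. There the filter is specified by (20) and (21).

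A natural next question is how the error of the best $n$-equation approximation decays for states of infinite temporal rank.

## Appendix

We prove the lower bound in Theorem 2(b). The use of the Borsuk–Ulam theorem follows the theory of continuous nonlinear widths [20]. Assume $d\ge2$, and put $r=\min\{m(t),d-1\}$ and $N=(d^2-1)r$. For a protocol, let $\Omega$ denote the resulting state on $\mathbb C^d\otimes\mathfrak F_{(t}$.

*Step 1: protocols with equal $\Theta$ have equal $\Omega$.* Let $\Delta$ be the difference of the two states. Take orthonormal $\alpha,\beta\in\mathbb C^d$ and the continuation $(I,g(u)|\alpha\rangle\langle\alpha|,0)$. It applies $V(g)$ to the field if the system is in $\alpha$, and does nothing on the orthogonal complement. The $(\alpha,\beta)$ entries of the two final system states therefore differ by $\mathrm{tr}[V(g)\langle\alpha|\Delta|\beta\rangle]$.

This vanishes for all $g$, so $\langle\alpha|\Delta|\beta\rangle=0$ for every orthonormal pair. It follows that $\Delta=I\otimes\Delta_0$. Both states have field marginal $\mathrm{tr}_{t]}\varrho$, so $\Delta_0=0$.

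*Step 2: a base protocol.* By (23), there are step functions $f_1,\dots,f_r$ before $t$ and $g_1,\dots,g_r$ after $t$ such that the matrix

$$C_{ab}=\mathrm{tr}[\varrho\,(V(f_a)\otimes V(g_b))]$$

is invertible. By strong continuity of $V$, we may assume that the $f_a$ vanish on $(t_0,t]$ for some $t_0<t$. Use the protocol

$$\eta=d^{-1/2}\sum_{a=0}^{d-1}|a\rangle,\qquad S=I,\qquad L(u)=\sum_{a=1}^rf_a(u)|a\rangle\langle a|,\qquad H=0 .$$

The $(a,0)$ entry of $\mathrm{tr}_{(t}[V(g_b)\Omega]$ is $C_{ab}/d$, so these $r$ matrices are linearly independent. From the real and imaginary parts of the $V(g_b)$ we can select self-adjoint $A_1,\dots,A_r$ such that the Hermitian matrices $\rho_b=\mathrm{tr}_{(t}[A_b\Omega]$ are linearly independent.

*Step 3: independent perturbations.* Write $\mathcal G^*$ for the Schrödinger picture form of $\mathcal G$. By [21], every linear map on matrices that preserves Hermiticity and has traceless values can be put in Gorini–Kossakowski–Sudarshan form with a Hermitian coefficient matrix. Diagonalizing that matrix expresses the map as a real linear combination of generators $\mathcal G^*$, each with a single coupling operator.

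Since the $\rho_b$ are independent, the tuples $(\mathcal G^*\rho_b)_{b\le r}$ span the $N$-dimensional real space of $r$-tuples of traceless Hermitian matrices. Choose $(L_i,H_i)$, $1\le i\le N$, whose tuples form a basis. The map

$$\Psi(s)=\big(e^{s_N\mathcal G_N^*}\cdots e^{s_1\mathcal G_1^*}\rho_b\big)_{b\le r},\qquad s\in\mathbb R^N,$$

has injective derivative at $0$, so it is injective in a neighbourhood of $0$. Take a small sphere $\Sigma$ of dimension $N-1$ inside this neighbourhood and inside the positive orthant. By compactness, the images of antipodal points of $\Sigma$ are at least some $\delta>0$ apart.

*Step 4: realizing the perturbations.* Let $N\epsilon<t-t_0$, and divide $(t-N\epsilon,t]$ into $N$ equal intervals. For $s\in\Sigma$, modify the base protocol by using the parameters

$$\big(I,\ \sqrt{s_i/\epsilon}\;L_i,\ s_iH_i/\epsilon\big)$$

on the $i$th interval. Call the resulting state $\Omega_s$.

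Let $\varrho_\epsilon$ be obtained from $\varrho$ by discarding the field on $(t-N\epsilon,t]$ and replacing it with vacuum. For the input $\varrho_\epsilon$, the tuple $(\mathrm{tr}_{(t}[A_b\Omega_s])_b$ would be exactly $\Psi(s)$. Let $P$ be the projection onto the vacuum in this interval. The replacement map is a trace norm contraction that fixes $P\varrho P$, so

$$\|\varrho_\epsilon-\varrho\|_1\le2\|\varrho-P\varrho P\|_1\longrightarrow0\qquad(\epsilon\downarrow0).$$

For the true input, the tuple therefore tends to $\Psi(s)$ uniformly on $\Sigma$. Fix $\epsilon$ so small that the error is less than $\delta/2$. Then antipodal points give different states $\Omega_s$.

With $\epsilon$ fixed, $\Theta$ restricts to a continuous map from $\Sigma$ to $\mathbb R^n$. If $n\le N-1$, the Borsuk–Ulam theorem provides two antipodal points with the same value. This contradicts Step 1, so $n\ge N$. ∎
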